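# Large-Scale Data-Dependent Kernels: When Warping Is Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Ionescu, Popa and Sminchisescu make data-dependent kernels scalable by compressing the unlabeled data into a small *warping matrix*, built from the normalized Laplacian of a $q$-nearest-neighbor graph. We ask what this matrix converges to as the sample size $N$ grows. The expected answer, a smoothness penalty on the data manifold, is wrong for sparse graphs. For every fixed $q$, the limit is a multiple of the second moment matrix of the features, so the warping is ordinary whitening. If the support has dimension $m$ and a boundary, no choice of $q=o(N)$ produces a smoothness penalty at leading order: at $q\asymp N^{1/(m+1)}$ the second moment over the data gives way to the second moment over the boundary. Without a boundary, the Dirichlet energy appears if and only if $q\gg N^{2/(m+2)}$. On two circles, where the base kernel classifies perfectly, the limiting test error of the warped kernel is $1/2$ below an explicit power of $N$ neighbors and $0$ above it.

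## 1 Introduction

Data-dependent kernels [2] bring unlabeled points into a kernel method by adding a graph penalty to the norm. In [1] this construction is transferred to $d$ random Fourier features [3]. The unlabeled data then enter only through the $d\times d$ matrix $U=\alpha\Phi^\top L^c\Phi$, where $L$ is the symmetric normalized Laplacian of a nearest-neighbor graph. Since $d$ need not grow with $N$, the matrix can be computed for millions of points, and it makes sense to ask for its limit. What does the warping matrix learn from unlimited unlabeled data?

The difficulty is that $L$ annihilates the square root of the degree vector rather than the constants. Put $h=(q/N)^{1/m}$. Along an edge, a smooth feature changes by order $h$. The degree changes by a relative amount of order $q^{-1/2}$, and by order one near a boundary. The matrix $U$ records whichever effect is largest, and we determine the outcome.

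| Support | Neighbors | Limit of $U$, up to scale |
|---|---|---|
| with boundary | $q\ll N^{1/(m+1)}$ | second moment over the data |
| with boundary | $q\gg N^{1/(m+1)}$ | second moment over the boundary |
| no boundary | $q\ll N^{2c/(m+2c)}$ | second moment over the data |
| no boundary | $q\gg N^{2c/(m+2c)}$ | Sobolev energy of order $c$ |

The first two rows hold for every Laplacian degree $c$. The last two hold for $c=1$ in general, and for every $c$ on homogeneous data.

### 1.1 Related Work

The closest positive result is that of Hein, Audibert and von Luxburg [4]. For graphs of bandwidth $h$, they prove pointwise convergence of the normalized Laplacian at interior points when $Nh^{m+4}/\log N\to\infty$, and they point out that it does not vanish on constants. Limits and rates for nearest-neighbor graphs are given in [5, 6, 7, 8], finer spectral expansions in [9], iterated Laplacians in [10] and pointwise boundary effects in [11]. Those results give conditions under which a differential operator emerges. We obtain necessary and sufficient conditions for the quadratic form, and identify the limit when they fail. There is no conflict with spectral convergence on sparser graphs, since eigenvectors of $L$ contain a rough factor $D^{1/2}$ that fixed smooth features cannot follow.

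Johnson and Zhang [12] showed through generalization bounds that degree normalization can be harmful when degrees vary inside a class. The quantity $\mathbf 1^\top L\mathbf 1$ is Estrada's heterogeneity index [13]. For fixed $q$, our use of a Poisson limit follows Penrose and Yukich [14]. Growing $q$ leads to a nonlinear function of a Gaussian field and to a boundary layer.

The degeneracy studied here differs from that of Nadler, Srebro and Zhou [15], where the penalty converges correctly but permits spikes in dimension at least two. Ours changes the penalty itself and already occurs on curves.

### 1.2 Outline and Contributions

In §2 we recall the construction of [1] and fix the sampling model. In §3 we derive the limit of the warping matrix (Theorem 1) and its equivalence to whitening (Corollary 2). In §4 we compute the test error of the complete algorithm on a toy dataset, with $d$ growing as well (Theorem 7). Three lemmas are proved in the Appendix.

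## 2 Data-Dependent Kernels

### 2.1 The Warping Matrix

Let $\phi:\mathbb R^p\to\mathbb R^d$ be a smooth feature map, for example $\phi_j(x)=\sqrt{2/d}\cos(\omega_j^\top x+b_j)$, and let $\Phi$ have rows $\phi(x_i)^\top$. Two points are joined if either is among the $q$ nearest neighbors of the other, with ties broken by independent random marks. An edge has weight $W_{ij}=w(x_i,x_j)$, where $w(x,y)=e^{-\|x-y\|^2/2\sigma^2}$. Let $D$ be the diagonal matrix of degrees $D_i=\sum_jW_{ij}$. The method of [1] computes

$$L=I-D^{-1/2}WD^{-1/2},\qquad U=\alpha\,\Phi^\top L^c\Phi,\qquad \tilde\phi(x)=(I+U)^{-1/2}\phi(x),$$

and learns with the kernel $\breve k(x,y)=\tilde\phi(x)^\top\tilde\phi(y)$.

### 2.2 Sampling Model

Let $\mathcal M\subset\mathbb R^p$ be a compact smooth submanifold of dimension $1\le m\le p$. It may be disconnected and may have a smooth boundary. The points $x_i$ are i.i.d. from a law $P$ with smooth positive density $\rho$ on $\mathcal M$. We call the data *homogeneous* if a group of Euclidean isometries preserves $P$ and acts transitively on $\mathcal M$.

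The integer $c\ge1$ and the width $\sigma\in(0,\infty]$ are fixed. We let $N\to\infty$ with any $1\le q=o(N)$, and set $h=(q/N)^{1/m}$. Write $v_m$ for the volume of the unit ball and $a=(v_m\rho)^{-2/m}/(2m+4)$. The possible limits are

$$\Sigma=\int\phi\phi^\top dP,\qquad \Sigma_\partial=\int_{\partial\mathcal M}\phi\phi^\top\rho^{1-1/m},\qquad E_1=\int a\,\nabla\phi\,\nabla\phi^\top dP,$$

and, for homogeneous data, $E_c=a^c\int\phi\,(-\Delta)^c\phi^\top dP$. Derivatives are intrinsic. We write $E_c(f)$ when $\phi$ is a single function $f$.

## 3 Large-Scale Limit of the Warping Matrix

### 3.1 Main Result

**Theorem 1** *There are positive constants $\kappa_q=\kappa_q(m,c)$ and $\beta=\beta(m,c)$, with $q\kappa_q\to\kappa_\infty\in(0,\infty)$ as $q\to\infty$, such that the following holds for every fixed $\phi$.*

1. *If $\partial\mathcal M\neq\emptyset$, then*
$$\frac{U}{\alpha N}=\kappa_q\Sigma+\beta h\,\Sigma_\partial+o_P(q^{-1}+h).$$
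2. *Let $\partial\mathcal M=\emptyset$. If $qh^2\to0$, then $U/(\alpha N\kappa_q)\to\Sigma$ in probability. If $c=1$ and $\Sigma\ne0$, then $U/(\alpha Nh^2)\to E_1$ in probability if and only if $qh^2\to\infty$.*
3. *For homogeneous data,*
$$\frac{U}{\alpha N}=\kappa_q\Sigma+h^{2c}E_c+o_P(q^{-1}+h^{2c}).$$

Since $qh^j\asymp1$ means $q\asymp N^{j/(m+j)}$, this gives the table in §1. Note that raising $c$, which is meant to impose more smoothness, enlarges the whitening regime in part 3.

**Corollary 2** *Suppose that the features are linearly independent on $\mathcal M$, and that $\kappa_q\Sigma$ is the dominant term in Theorem 1, as it is for every fixed $q$. Then, for any sequence $\alpha=\alpha_N>0$, the matrices $I+U$ and $I+\alpha\kappa_q\Phi^\top\Phi$ agree up to a factor $1+o_P(1)$ in the semidefinite order. For fixed $\alpha$,*

$$\sqrt{\alpha N\kappa_q}\;\tilde\phi(x)\to\Sigma^{-1/2}\phi(x)\quad\text{in probability.}$$

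**Proof** Both $U/(\alpha N\kappa_q)$ and $\Phi^\top\Phi/N$ tend to $\Sigma\succ0$, and $N\kappa_q\to\infty$. ∎

In this regime the graph can therefore be discarded and $L^c$ replaced by $\kappa_qI$.

### 3.2 The Energy of the Constant Function

Constants $C$ do not depend on $N$ or $q$. For a random scalar, $O(\delta)$ means that its $L^b$ norm is at most $C_b\delta$ for every finite $b$. For a vector indexed by the sample, it means the same for a uniformly chosen entry. We identify functions with their sample values and put $\langle v,v'\rangle=N^{-1}\sum_iv_iv_i'$.

In a cone with apex $x_i$ and angular diameter below $\pi/3$, at most $q$ points have $x_i$ among their $q$ nearest neighbors [16]. Hence, deterministically,

$$q/C\le D_i\le Cq. \tag{1}$$

In particular, $L$ and $\Pi=D^{-1}W$ have bounded absolute row and column sums.

Define $r(x)$ by $P(B(x,r(x)))=q/N$. Call $x$ *interior* if its distance from $\partial\mathcal M$ exceeds $C_0h$, for a large constant $C_0$. At such points $r(x)=h(v_m\rho(x))^{-1/m}(1+O(h^2))$. We set

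$$\varepsilon=q^{-1/2}+h,\qquad \bar D=q.$$

For homogeneous data, $r$ is constant and we may use the sharper convention $\varepsilon=q^{-1/2}$, $\bar D=N\int_{B(x,r)}w(x,\cdot)\,dP$. The lemmas hold under either convention. Finally, let

$$\mathcal I_xF=\frac N{\bar D}\int_{B(x,r(x))}w(x,y)F(x,y)\,dP(y).$$

**Lemma 3** *Fix $J$ and condition on $x_1=x$. Uniformly in $x$:*

1. *The length $\Lambda_1$ of the longest edge on paths of at most $J$ steps from $x_1$ satisfies $\Pr(\Lambda_1>th)\le Ce^{-qt^m/C}$ for $t\ge C$.*
2. *If $x$ is interior, the maximum of $|D_i/\bar D-1|$ over vertices within $J$ steps of $x_1$ is $O(\varepsilon)$.*
3. *If $x$ is interior and $|F(x,y)|\le\|x-y\|^j$, then $\bar D^{-1}\sum_iW_{1i}F(x,x_i)=\mathcal I_xF+O(h^j\varepsilon)$.*

We now distribute $\mathbf 1^\top L^c\mathbf 1$ over the vertices. With $l=\lfloor c/2\rfloor$, put

$$z=(I-\Pi)^l(D/\bar D)^{-1/2}\mathbf 1,\qquad 
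e_i=\begin{cases}(D_i/\bar D)\,z_i^2,&c\text{ even},\\[2pt] \frac1{2\bar D}\sum_jW_{ij}(z_i-z_j)^2,&c\text{ odd}.\end{cases} \tag{2}$$

Since $L^l\mathbf 1=(D/\bar D)^{1/2}z$, we have $\sum_ie_i=\mathbf 1^\top L^c\mathbf 1$. Always $0\le e_i\le C$. Because $I-\Pi$ kills constants, Lemma 3 gives $e_i=O(\varepsilon^2)$ at interior points. Write

$$S(g)=N^{-1}\sum_ig(x_i)e_i .$$

The constant $\kappa_q$ is the expectation of (2) at the origin, in the unweighted $q$-nearest-neighbor graph of a homogeneous Poisson process in $\mathbb R^m$ with the origin added.

To describe $\kappa_\infty$, let $Z$ be the centered Gaussian field with covariance $\operatorname{vol}(B(y,1)\cap B(y',1))/v_m$. Let $\mathcal A$ average over unit balls, and let $du$ be the uniform probability on the unit sphere. Then

$$\kappa_\infty=\tfrac14\,\mathbb E\big[G(0)\,((I-\mathcal A)^cG)(0)\big],\qquad G(y)=\int\big(Z(y)-Z(y+u)\big)_+du. \tag{3}$$

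**Lemma 4** *Fix $x\in\mathcal M\setminus\partial\mathcal M$ and a continuous function $g$.*

1. *For fixed $q$, $\mathbb E[e_1\mid x_1=x]\to\kappa_q>0$.*
2. *If $q\to\infty$ and $q^{-1/2}/\varepsilon\to\theta$, then $\varepsilon^{-2}\mathbb E[e_1\mid x_1=x]$ converges. The limit is zero if $\theta=0$, positive if $\theta>0$, and $\kappa_\infty$ if $\theta=1$. Moreover, $q\kappa_q\to\kappa_\infty$.*
3. *If $q\to\infty$, the non-interior points contribute $\beta h\int_{\partial\mathcal M}g\rho^{1-1/m}+o(h)$ to $\mathbb ES(g)$, where $\beta>0$ is given by (13).*

**Lemma 5** *The standard deviation of $S(g)$ is at most $C\|g\|_\infty h^{m/2}\zeta$, where $\zeta=\varepsilon^2$ if $\partial\mathcal M=\emptyset$ and $\zeta=\varepsilon^2+h$ otherwise.*

### 3.3 From Constants to Smooth Features

An edge joins different components of $\mathcal M$ with probability at most $Ce^{-N/C}$. This is negligible against every error term below, so we use $|f_i-f_j|\le C\|\nabla f\|_\infty\|x_i-x_j\|$ on edges. The basic identity is

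$$\big(L(fv)-fLv\big)_i=\sum_j\frac{W_{ij}}{\sqrt{D_iD_j}}\,(f_i-f_j)\,v_j. \tag{4}$$

If $v=O(\delta)$, the right side is $O(h\delta\|f\|_{C^1})$, by (1), Lemma 3 and Hölder's inequality. Iterating gives $L^lf=fL^l\mathbf 1+O(h\|f\|_{C^1})$. For odd $c$ we also use $0\preceq L\preceq2I$ and

$$\langle fL^l\mathbf 1,L(fL^l\mathbf 1)\rangle=\frac1{2N\bar D}\sum_{i,j}W_{ij}\big(f_i(z_i-z_j)+(f_i-f_j)z_j\big)^2. \tag{5}$$

The triangle inequality then shows, for every $c$ and every $\mathcal M$, that

$$\langle f,L^cf\rangle^{1/2}=S(f^2)^{1/2}+O(h\|f\|_{C^1}). \tag{6}$$

Without a boundary we need a finer estimate.

**Proposition 6** *Let $\partial\mathcal M=\emptyset$. Suppose that $c=1$, or that the data are homogeneous and $\varepsilon=q^{-1/2}$. For a sufficiently large $s=s(c)$, put $A=\varepsilon\|f\|_{C^s}$ and $B=h^c\|\nabla f\|_{C^{s-1}}$. Then*

$$\langle f,L^cf\rangle=S(f^2)+h^{2c}E_c(f)+O\big(h^{1/2}(A+B)^2\big).$$

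**Proof** Let $\bar Lg(x)=\mathcal I_x[g(x)-g(y)]$. Taylor expansion in normal coordinates gives

$$|\bar Lg|\le Ch^2\|\nabla g\|_{C^1},\qquad \tfrac12\mathcal I_x\big[(f(x)-f(y))^2\big]=h^2a|\nabla f(x)|^2+O(h^3\|\nabla f\|_{C^1}^2).$$

Replacing the sample mean of a deterministic function by its integral costs $O(N^{-1/2})=O(h^{1/2})$ times its supremum.

*The case $c=1$.* Expanding the square on each edge gives

$$\langle f,Lf\rangle=S(f^2)+\frac1{2N}\sum_{i,j}\frac{W_{ij}(f_i-f_j)^2}{\sqrt{D_iD_j}}+\frac1{2N}\sum_i\Big(\frac1{D_i}-\frac1{\bar D}\Big)\sum_jW_{ij}(f_i^2-f_j^2).$$

The part containing $1/\bar D$ sums to zero by symmetry. By Lemma 3, the second term is $h^2E_1(f)+O(h^{1/2}B^2+hAB)$. In the third term, $\bar D/D_i-1=O(\varepsilon)$, and the inner sum divided by $\bar D$ is $\bar L(f^2)(x_i)+O(h\varepsilon\|f\|_{C^1}^2)$. That term is therefore $O(hAB+hA^2)$.

*Homogeneous data.* Here $\bar Lg=-ah^2\Delta g+O(h^3\|\nabla g\|_{C^2})$. The operator $\bar L$ commutes with the isometries, whose infinitesimal generators span each tangent space. The expansion can thus be differentiated and iterated. For $c\ge2$, the function $g=\bar L^lf$ satisfies

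$$g=(-ah^2\Delta)^lf+O(h^{2l+1}\|\nabla f\|_{C^{s-1}})\quad\text{in }C^2. \tag{7}$$

By (4) and Lemma 3, $L\psi=\psi L\mathbf 1+\bar L\psi+O(h\varepsilon\|\psi\|_{C^1})$ for smooth $\psi$. Also $L^j\mathbf 1=O(\varepsilon)$ for $j\ge1$. Induction, again using (4), gives

$$L^lf=fL^l\mathbf 1+g+O(hA). \tag{8}$$

Let $c=2l$ and take the squared norm of (8). The two squares are $S(f^2)$ and $h^{2c}E_c(f)+O(h^{1/2}B^2)$. For the cross term, Cauchy–Schwarz and (6) with Laplacian degree one give

$$|\langle fg,L^l\mathbf 1\rangle|\le\langle fg,L(fg)\rangle^{1/2}\langle\mathbf 1,L^{2l-1}\mathbf 1\rangle^{1/2}=O\big((\varepsilon+h)AB\big).$$

This is within the stated error, because $\varepsilon B\le Ch^cA$.

Let $c=2l+1\ge3$ and apply the quadratic form of $L$ to (8). Since $z=O(\varepsilon)$, equation (5) shows that the first square is $S(f^2)+O(hA^2)$. The case $c=1$, which used only $C^2$ norms, combines with (7) to give

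$$\langle g,Lg\rangle=h^{2c}E_c(f)+O\big(h^{1/2}(A+B)^2\big).$$

Finally $Lg=O(h^2A+hB)$, so the cross term is $O(h(A+B)^2)$. ∎

**Proof of Theorem 1** By polarization it suffices to treat one smooth function $f$. Passing to subsequences, assume that $q$ is constant or tends to infinity, and that $qh^2$ has a limit in $[0,\infty]$. Lemma 5 allows us to replace $S(f^2)$ by its mean.

If $qh^2\to0$, or if the data are homogeneous, Lemma 4 and dominated convergence show that interior points contribute $\kappa_q\int f^2dP+o(1/q)$ to this mean. Together with Proposition 6, this proves part 3. Together with (6), it proves the first claim of part 2.

For part 1, if $qh^2$ does not tend to zero, then both $\kappa_q$ and the interior contribution are $O(h^2)=o(h)$. The boundary contribution is given by Lemma 4 when $q\to\infty$, and is $O(h)=o(1/q)$ when $q$ is constant. The error from (6) is $O(h\sqrt{q^{-1}+h})$ in probability, which is $o_P(q^{-1}+h)$.

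For the second claim of part 2, take $\varepsilon=q^{-1/2}+h$. Proposition 6 gives

$$\langle f,Lf\rangle-h^2E_1(f)=\mathbb ES(f^2)+o_P(\varepsilon^2).$$

If $qh^2\to\infty$, then $\theta=0$ and the right side is $o_P(h^2)$. Otherwise, for $f\not\equiv0$, Lemma 4 bounds it below by a positive multiple of $\varepsilon^2\ge h^2$, with probability tending to one. ∎

## 4 Two Circles Dataset

Let $P$ be uniform on the two circles $x=(\cos\vartheta,\sin\vartheta,s)$, where $s=\pm1$ is the class. Label only the points $x_\pm=(1,0,\pm1)$. Take $k(x,y)=e^{-\gamma\|x-y\|^2/2}$ with any fixed $\gamma>0$. Kernel ridge regression with $k$ predicts a positive multiple of $k(x,x_+)-k(x,x_-)$, so without unlabeled data it makes no errors.

We now run LapRFKRR from [1]. It classifies by the sign of ridge regression with $\breve k$, using $d$ random Fourier features of $k$. The ridge parameter may be any nonnegative sequence.

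**Theorem 7** *Fix $\alpha,\eta>0$ and let $d\ge N^\eta$. The test error converges in probability to*

$$\begin{cases}1/2&\text{if }\;1\le q\le N^{\frac{2c}{2c+1}-\eta},\\[3pt] 0&\text{if }\;N^{\frac{2c}{2c+1}+\eta}\le q\le N^{1-\eta}.\end{cases}$$

*The same holds for the exact data-dependent kernel of [2].*

**Proof** Let $\chi$ range over the orthonormal basis consisting of $1,\sqrt2\cos j\vartheta,\sqrt2\sin j\vartheta$ and their products with $s$. It diagonalizes $k$, with eigenvalues

$$\lambda_j^\pm=\tfrac12(1\pm e^{-2\gamma})e^{-\gamma}I_j(\gamma)\asymp(\gamma/2)^j/j!.$$

Here $I_j$ is the modified Bessel function, and the minus sign belongs to the products with $s$. Below, $\delta$ denotes $N^{-\eta'}$ for some $\eta'>0$ that may decrease, and estimates hold with probability tending to one.

*Truncation.* Delete all frequencies $j>\log N$ from the features. The supremum of the change in $\phi$ has $L^2$ norm at most $C\sum_{j>\log N}(\lambda_j^+)^{1/2}$, which is smaller than every power of $1/N$. Since $\|L\|\le2$, the change in $\breve k$ is at most $CN$ times as large and can be ignored.

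Collect the remaining basis functions in a vector $\boldsymbol\chi(x)$, so that $\phi(x)^\top\phi(y)=\boldsymbol\chi(x)^\top\widehat T\boldsymbol\chi(y)$. Then $\mathbb E\widehat T=T=\operatorname{diag}(\lambda_\chi)$, and for the exact kernel $\widehat T=T$. Put

$$\bar\kappa=\mathbb Ee_1\asymp1/q,\qquad t=\alpha N\bar\kappa,\qquad Q_{\chi\chi'}=\langle\chi,L^c\chi'\rangle/\bar\kappa.$$

Then $t\to\infty$ and

$$t\breve k(x,y)=\boldsymbol\chi(x)^\top H(t\widehat T,Q)\boldsymbol\chi(y),\qquad H(X,Q)=X^{1/2}(I+X^{1/2}QX^{1/2})^{-1}X^{1/2}.$$

For $Q\succ0$, the Woodbury identity gives

$$H(X,Q)=Q^{-1}-Q^{-1}(Q^{-1}+X)^{-1}Q^{-1}. \tag{9}$$

*The graph.* Let $Q_0=\operatorname{diag}(1+\tau j^{2c})$, where $\tau=a^ch^{2c}/\bar\kappa\asymp q^{2c+1}/N^{2c}$. By homogeneity, $\mathbb ES(g)=\bar\kappa\int g\,dP$. Apply Proposition 6 and Lemma 5 to sums and differences of the functions $\chi/\sqrt{1+\tau j^{2c}}$. For these, $(A+B)^2\le\bar\kappa(\log N)^C$, since basis functions of frequency zero have zero gradient. There are $O(\log^2N)$ entries and $h\le N^{-\eta}$. Markov's inequality yields

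$$(1-\delta)Q_0\preceq Q\preceq(1+\delta)Q_0.$$

Whether $x_\pm$ are inserted in the graph is immaterial. Doing so changes the entries of $L^c$ by a bounded total, as in the proof of Lemma 5, whereas $N\bar\kappa\ge N^\eta/C$.

*The features.* Let $\varphi_\chi$ be the coefficient of $\sqrt2\cos(\omega^\top x+b)$ on a basis function of frequency $j$. The Bessel bound $|J_j(r)|\le(r/2)^j/j!$ and Gaussian moments give $(\mathbb E\varphi_\chi^4)^{1/2}\le C^{j+1}\lambda_\chi$. Let $R=Q_0^{-1}+tT$. Using independence, Minkowski's inequality and $t\|Q_0\|\le N^3$, we find

$$\mathbb E\big\|R^{-1/2}t(\widehat T-T)R^{-1/2}\big\|_F^2\le\frac1d\Big(\sum_\chi C^{j+1}\min(1,N^3\lambda_\chi)\Big)^2=\frac{N^{o(1)}}d.$$

The last step uses $\min(1,x)\le x^\nu$ for arbitrarily small $\nu>0$. Thus $Q_0^{-1}+t\widehat T$ lies between $(1\pm\delta)R$.

Replacing $Q$ by $Q_0$ changes $H$ by a factor $1+O(\delta)$. By (9) and $Q_0\succeq I$, we have $H(\cdot,Q_0)\preceq I$, and replacing $\widehat T$ by $T$ changes it by $O(\delta)$ in norm. Since $\|\boldsymbol\chi(x)\|^2=O(\log N)$, uniformly in $x,y$,

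$$t\breve k(x,y)=\sum_\chi\psi_\chi\,\chi(x)\chi(y)+o_P(1),\qquad \psi_\chi=\Big(1+\tau j^{2c}+\frac1{t\lambda_\chi}\Big)^{-1}. \tag{10}$$

*Above the threshold.* Here $\tau\to\infty$, so only frequency zero survives in (10). The limit equals $2$ on pairs in the same circle and $0$ on other pairs. Ridge regression therefore classifies every point correctly.

*Below the threshold.* Here $\tau\le\delta$, so the term $\tau j^{2c}$ can be dropped. Choose $n$ to minimize $|\log(t\lambda_n^-)|$. Then $n\to\infty$ and $n=o(\log N)$. Since $\lambda_{j+1}^-/\lambda_j^-\to0$, we have $t\lambda_{n-1}^-\to\infty$ and $t\lambda_{n+1}^-\to0$, and hence

$$\sum_{j<n}(1-\psi_j^-)+\sum_{j>n}\psi_j^-\to0.$$

Summing the resulting Dirichlet kernel gives

$$t\big(\breve k(x,x_+)-\breve k(x,x_-)\big)=2s\Big[\cot\tfrac\vartheta2\,\sin n\vartheta+(2\psi_n^--1)\cos n\vartheta\Big]+o_P(1). \tag{11}$$

The same argument with $\lambda_j^+$ shows that each $t\breve k(x,x_\pm)$ stays bounded away from $\vartheta=0$. Up to $o_P(1)$, the Gram matrix of $t\breve k$ on $x_\pm$ has eigenvectors $(1,\pm1)$ and eigenvalues tending to infinity. The regression coefficients are thus a positive multiple of $(1,-1)+o_P(1)$, for every ridge parameter. Away from $\vartheta=0$, the predictor is a positive multiple of the right side of (11).

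On a compact interval avoiding $0$ and $\pi$, the bracket is a sinusoid of frequency $n$. Its amplitude is bounded below and its phase shift has bounded derivative. As $n\to\infty$ it is negative on half of the interval, and the perturbation changes its sign on a set of vanishing measure. The error tends to $1/2$. ∎

## 5 Conclusions

With a bounded number of neighbors, the warping of [1] converges to whitening. On supports with a boundary, its leading term contains no derivative of the features for any $q=o(N)$. Both effects come from $L\mathbf 1\ne0$ and are absent for the unnormalized Laplacian $D-W$.

The results are asymptotic, with $m$, $c$ and $\sigma$ fixed. In high intrinsic dimension $h$ decreases slowly, so they do not contradict the gains measured in [1]. We have not treated widths $\sigma$ that shrink with $N$, nor inhomogeneous data without boundary when $c\ge2$ and $q\gtrsim N^{2/(m+2)}$.

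## References

[1] C. Ionescu, A.-I. Popa, and C. Sminchisescu, "Large-scale data-dependent kernel approximation," in *AISTATS*, 2017.

[2] V. Sindhwani, P. Niyogi, and M. Belkin, "Beyond the point cloud: from transductive to semi-supervised learning," in *ICML*, 2005.

[3] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NIPS*, 2007.

[4] M. Hein, J.-Y. Audibert, and U. von Luxburg, "Graph Laplacians and their convergence on random neighborhood graphs," *JMLR*, 2007.

[5] D. Ting, L. Huang, and M. Jordan, "An analysis of the convergence of graph Laplacians," in *ICML*, 2010.

[6] J. Calder and N. García Trillos, "Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs," arXiv:1910.13476.

[7] X. Cheng and H.-T. Wu, "Convergence of graph Laplacian with kNN self-tuned kernels," arXiv:2011.01479.

[8] X. Cheng, Y. Tan, and N. Wu, "Improved convergence rate of kNN graph Laplacians: differentiable self-tuned affinity," arXiv:2410.23212.

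[9] E. Bae and W. Polonik, "First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds," arXiv:2611.13623.

[10] X. Zhou and M. Belkin, "Semi-supervised learning by higher order regularization," in *AISTATS*, 2011.

[11] M. Belkin, Q. Que, Y. Wang, and X. Zhou, "Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries," in *COLT*, 2012.

[12] R. Johnson and T. Zhang, "On the effectiveness of Laplacian normalization for graph semi-supervised learning," *JMLR*, 2007.

[13] E. Estrada, "Quantifying network heterogeneity," *Physical Review E*, 2010.

[14] M. Penrose and J. Yukich, "Limit theory for point processes in manifolds," *Annals of Applied Probability*, 2013.

[15] B. Nadler, N. Srebro, and X. Zhou, "Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data," in *NIPS*, 2009.

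[16] C. Stone, "Consistent nonparametric regression," *Annals of Statistics*, 1977.

[17] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

We write $\#B$ for the number of sample points in $B$, and $\deg_i$ for the unweighted degree. We use two results on classes of bounded VC dimension.

- **Maximal inequality** [17, Theorem 2.14.1]. If all sets in the class lie in $B_0$, then $\big\|\sup_B|\#B-NP(B)|\big\|_b\le C_b\|\sqrt{\#B_0}\|_b$.
- **Central limit theorem** [17, Theorem 2.11.22]. Empirical processes of $N$-dependent classes with a fixed totally bounded index set converge weakly, in supremum norm, to a continuous Gaussian process under the following conditions. The envelopes have bounded second moments and satisfy the Lindeberg condition, the classes are asymptotically equicontinuous in $L^2(P)$, and the covariances converge.

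## A Proof of Lemma 3

We have $P(B(y,s))\asymp s^m$ for $y\in\mathcal M$ and $s\le\operatorname{diam}\mathcal M$. Suppose that the longest edge of a path of at most $J$ steps from $x$ has length in $[s,2s)$. One of its endpoints lies within $2Js$ of $x$ and has at most $q$ sample points in its open $s$-ball. Hence one of a bounded number of deterministic balls of radius $s/2$, centered on $\mathcal M$, contains at most $q$ points. For $s\ge Ch$, Chernoff's bound makes this probability at most $Ce^{-Ns^m/C}$. Summing over dyadic $s$ proves part 1.

For bounded $q$, parts 2 and 3 follow from part 1 and (1). For large $q$, put

$$\Gamma=1+q^{-1/2}\sup_B|\#B-NP(B)|,$$

where $B$ ranges over balls inside $B(x,C_0h)$. The maximal inequality gives $\Gamma=O(1)$. Except on an event whose probability is smaller than every power of $1/q$, we have $\Gamma\le\sqrt q/C$ and all edges within $J+1$ steps have length at most $Ch$. By (1) and part 1, the exceptional event can be ignored.

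Away from the boundary, $s\mapsto P(B(y,s))$ has derivative of order $s^{m-1}$ for small $s$. The $q$-th neighbor distance of each vertex $y$ under consideration is therefore

$$r(y)\big(1+O(\Gamma/\sqrt q)\big)=r(x)\big(1+O(\Gamma\varepsilon)\big),$$

with deterministic implied constants. So the neighbor set of a vertex within $J$ steps is sandwiched between balls of radii $r(x)(1\pm C\Gamma\varepsilon)$. The shell between these balls contains at most $C\Gamma\varepsilon q$ points. This gives $|\deg_i-q|\le C\Gamma\varepsilon q$. Moreover,

$$|(D_i-\bar D)-(\deg_i-q)|\le Ch\,\Gamma\varepsilon q. \tag{12}$$

Under the general convention, (12) follows from $1-w=O(h^2)$. Under the homogeneous convention, write the radial function $1-w$ on a ball as a signed mixture of indicators of balls, of total mass $O(h^2)$. Its sum over the neighbors then differs from $q-\bar D$ by at most $Ch^2\Gamma\sqrt q$. This proves part 2.

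For part 3, replacing the neighbor set by $B(x,r(x))$ changes the sum by $O(h^j\varepsilon q)$. The new sum has independent terms, and by Rosenthal's inequality it differs from its mean by $O(h^j\sqrt q)$. ∎

## B Proof of Lemma 4

**Fixed $q$.** After rescaling by $1/h$, the sample near $x$ converges to a homogeneous Poisson process on the tangent space, with the origin added. Whether a pair at distance at most $th$ is an edge depends only on points within $th$ of its endpoints. By Lemma 3 and its Poisson analogue, longer edges affect $e_1$ with arbitrarily small probability when $t$ is large. The limit has no distance ties, the weights tend to one, and $e_1$ is bounded. The expectation therefore converges to $\kappa_q$.

For positivity with $c=1$, consider the following event. There are $q+1$ points in a tiny ball at distance one from the origin, and no further points within distance $10$. Every unit ball contained in the annulus $10\le\|y\|\le13$ holds more than $q+1$ points. This event has positive probability, and the annulus prevents outer points from choosing inner ones. The origin has degree $q$, while its neighbors have degree $q+1$. Thus $\kappa_q(m,1)>0$.

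Jensen's inequality gives $\langle\mathbf 1,L^c\mathbf 1\rangle\ge\langle\mathbf 1,L\mathbf 1\rangle^c$. Taking expectations and limits yields $\kappa_q(m,c)\ge\kappa_q(m,1)^c>0$.

**Growing $q$, interior points.** Parametrize $\mathcal M$ near $x$ by projection to its tangent space, and rescale by $1/r(x)$. Partition the tangent space into finitely many polyhedral cones. Consider the sectors obtained by intersecting an ambient ball with a translate of one of these cones to its center, with centers and radii in bounded ranges.

These sets have bounded VC dimension. Their indicators, multiplied by $\sqrt{N/q}$, satisfy the conditions of the central limit theorem. The envelope has bounded second moment and is $o(\sqrt N)$, while $(N/q)P$ has rescaled density converging locally uniformly to $1/v_m$. Hence $(\#B-NP(B))/\sqrt q$ converges to white noise of intensity $1/v_m$ evaluated on sectors. On unit balls this is the field $Z$.

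By Skorokhod representation, assume that the convergence is almost sure and uniform, simultaneously for a sequence of partitions with mesh tending to zero. Solving for the $q$-th neighbor distance gives, in rescaled units and locally uniformly,

$$R(y)=1-\frac\varepsilon m\big(Y(y)+o(1)\big),\qquad Y(y)=\theta Z(y)+(1-\theta)\,b^\top y,$$

where $b=(v_m\rho(x))^{-1/m}\nabla\log\rho(x)$.

The excess $\deg(y)-q$ counts the points $y'$ with $R(y)<\|y-y'\|\le R(y')$. They lie close to the unit sphere about $y$. In each cone, bound $R(y')$ above and below using the extreme values of $Y$ on the corresponding part of that sphere.

A sector shell with radii $s<s'$ near one and angular fraction $\pi_0$ contains

$$q\,m\pi_0(s'-s)(1+o(1))+o(\sqrt q)$$

points, by continuity of the limit process. So $(\deg(y)-q)/(q\varepsilon)$ lies asymptotically between lower and upper Riemann sums of

$$G_\theta(y)=\int\big(Y(y)-Y(y+u)\big)_+du.$$

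Refining the partition and using (12), we obtain

$$(D(y)/\bar D)^{-1/2}=1-\tfrac\varepsilon2\big(G_\theta(y)+o(1)\big),$$

uniformly over sample points in bounded sets.

Neighbor sets converge to unit balls, so $\Pi$ converges to $\mathcal A$ on continuous functions. With $F=(I-\mathcal A)^lG_\theta$, the ratio $e_1/\varepsilon^2$ tends to $\frac14F(0)^2$ for even $c$, and to $\frac18\mathcal A[(F-F(0))^2](0)$ for odd $c$. Lemma 3 gives uniform integrability. Since $G_\theta$ is stationary, in both cases the expectation tends to

$$\tfrac14\,\mathbb E\big[G_\theta(0)\,((I-\mathcal A)^cG_\theta)(0)\big].$$

For $\theta=0$ the field is constant, so this vanishes. For $\theta=1$ it is (3).

Let $\theta>0$. Then $G_\theta(0)\ge\theta\big(Z(0)-\int Z(u)\,du\big)$. The right side is a nondegenerate Gaussian, since the indicator of the unit ball differs from the average of its unit translates. Thus $G_\theta(0)$ has positive variance. The field has finite range of dependence, so its covariance has a nonzero spectral density. The Fourier multiplier of $I-\mathcal A$ is positive off the origin, and the limit is positive.

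Finally, for each $q$ choose $N\ge q^{m+1}$ so large that $|\mathbb E[e_1\mid x_1=x]-\kappa_q|\le q^{-2}$. Along this sequence $\theta=1$, which gives $q\kappa_q\to\kappa_\infty$.

**Growing $q$, boundary points.** On the half-space $\mathbb H=\{y_m\ge0\}$, define $R(y)$ by $\operatorname{vol}(B(y,R(y))\cap\mathbb H)=v_m$. Set

$$w_0(y,y')=\frac{\mathbf 1\{\|y-y'\|\le\max(R(y),R(y'))\}}{v_m},\qquad D_0(y)=\int_{\mathbb H}w_0(y,y')\,dy',$$

and let $\mathcal L=I-D_0^{-1/2}w_0D_0^{-1/2}$. On functions of the depth $y_m$, this is a bounded, self-adjoint, nonnegative operator on $L^2(0,\infty)$ with finite range. At large depth $D_0=1$, so $\mathcal L1$ has bounded support. Define

$$\beta=v_m^{-1/m}\int_0^\infty(\mathcal L^c1)(t)\,dt. \tag{13}$$

Fix $x_0\in\partial\mathcal M$ and rescale by $1/\ell$, where $\ell=h(v_m\rho(x_0))^{-1/m}$. The counting measure divided by $q$ converges vaguely in probability to $dy/v_m$ on $\mathbb H$. Hence the neighbor distances converge locally uniformly to $R$, and Lemma 3 excludes long edges.

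For fixed $y$, the discontinuities of $w_0(y,\cdot)$ form a null set. For $m\ge2$ this follows by slicing at constant depth. For $m=1$, where $R(y)=\max(1,2-y)$, it holds except at $y=2$. Bounded convergence now gives convergence of the degrees divided by $q$, and successively of each expression in (2), at all nonexceptional depths.

So if $x_1$ is at depth $t\ell$, then $e_1$ converges for almost every $t$ to the half-space version $e(t)$ of (2). By symmetry of $w_0$, we have $\int e=\int\mathcal L^c1$. Integrating over the boundary collar against $g\rho$, with $C_0$ large enough to contain the support of $e$, proves the stated formula.

It remains to show that $\beta>0$. At depths in $(1,2^{1/m})$ we have $D_0>1$. Indeed, such a point has radius one, and is also chosen by points near its projection on the boundary, whose radii are close to $2^{1/m}$. Thus $D_0$ is not constant, and

$$\int_0^\infty\mathcal L1=\frac12\int_0^\infty\!\!\int_{\mathbb H}w_0(y,y')\big(D_0(y)^{-1/2}-D_0(y')^{-1/2}\big)^2dy'\,dy_m>0.$$

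This settles $c=1$ and shows that $v=\mathcal L1\ne0$. A function of zero $\mathcal L$-energy is a multiple of $D_0^{1/2}$, which is not square integrable. Hence $\mathcal L$ is injective on $L^2(0,\infty)$. For $c\ge2$ we conclude that $\int\mathcal L^c1=\int v\,\mathcal L^{c-2}v>0$. ∎

## C Proof of Lemma 5

Delete $x_1$ and mark the resulting quantities with primes, setting entries indexed by $1$ to zero. By (1), at most $Cq$ edges disappear, and at most $Cq$ vertices each choose one new neighbor. Hence

$$\sum_{i,j}|W_{ij}-W'_{ij}|\le Cq,\qquad \sum_{i,j}|\Pi_{ij}-\Pi'_{ij}|\le C,\qquad \sum_i|z_i-z_i'|\le C.$$

The last bound uses the bounded row and column sums of $\Pi$ and $\Pi'$.

Let $\Theta$ be the largest value of $|D_i/\bar D-1|$ in either graph, among its vertices within $2c+4$ steps of $x_1$ in the union of the two graphs. Wherever a term of (2) changes, the quantities being squared are at most $C\Theta$ in absolute value. Since also $\Theta\le C$, it follows that

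$$\sum_i|e_i-e_i'|\le C\Theta.$$

Deletion changes every count by at most one, so the proof of Lemma 3 applies to $\Theta$. Non-interior points have probability $O(h)$, and there are none without a boundary. Thus $\mathbb E\Theta^2\le C\zeta$. The Efron–Stein inequality gives

$$\operatorname{Var}S(g)\le C\|g\|_\infty^2\,\zeta/N\le C\|g\|_\infty^2\,h^m\zeta^2,$$

because $\zeta\ge1/q$. ∎
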